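# Optimal Lot Grouping with Two Extra Specifications and a Constant Multiple of the Distance Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orders lie on the nodes of a graph. A lot consists of exactly λ orders, drawn from at most k nodes whose pairwise distances are at most d. Maximizing the number of lots is NP-hard. We give a polynomial algorithm that makes at least the optimal number of lots, provided that its own lots may use k+2 nodes and distance limit 138d. The graph is arbitrary, and λ, k, d and the order quantities are part of the input. Unless P=NP, the same guarantee is impossible with k nodes, for every fixed k ≥ 2, and with any distance limit below 2d. When the number of nodes in a lot is unrestricted, distance limit 6d suffices for the optimal number of lots. In that case 4d suffices for a (1−ε) fraction of it, in polynomial time for each fixed ε > 0.

**Keywords:** lot grouping, splittable orders, resource augmentation, linear programming

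## 1. Introduction

A plant that receives many small orders has to combine them before it can run a full lot. Two things restrict the combinations. The specifications in a lot must be similar, and there must not be too many of them. In slab making, for example, widths and thicknesses must be close, and each further specification means another adjustment of the facility.

Hwang (2003) modelled the first restriction by a graph. A node is a specification, and its weight is the quantity on order. A lot takes exactly λ orders from nodes within distance d of one another. He proved that maximizing the number of lots is NP-hard and asked for approximation algorithms. He also proposed a revised model that limits the number of nodes in a lot, and asked for its hardness and for algorithms. We impose both limits at once: distance at most d and at most k nodes. The original problem is the case k = ∞, and the revised model is the case d = 1.

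Both limits are engineering tolerances, whereas every lost lot is lost output. We therefore ask how far the tolerances must be widened before a polynomial algorithm loses no lot at all. The amount of widening might be expected to grow with λ, with k or with the graph. Our main result is that it does not. The table lists our guarantees, where OPT is the optimum under the *original* limits.

| Original limits | Lots made | Distance limit | Nodes per lot |
|---|---|---|---|
| d, k | ≥ OPT | 138d | k+2 |
| d, k | ≥ OPT | 48d | k+4 |
| d, k | ≥ (1−ε)OPT | O(d/ε) | k+1 |
| d only | ≥ OPT | 6d | unrestricted |
| d only | ≥ (1−ε)OPT | 4d | unrestricted |

All the algorithms are polynomial, the last one for fixed ε. We also show that both limits must be widened if OPT lots are to be made, unless P=NP.

Earlier work treats the two limits separately.

- *The limit k alone* leads to packing splittable items with a cardinality constraint. This problem is strongly NP-hard (Chung et al., 2006; Epstein & van Stee, 2006), and its bin-minimizing version has approximation schemes (Epstein, Levin & van Stee, 2012). Related consolidation models on graphs, in which compatibility is not relaxed, are studied by Hwang & Chang (2005) and by Hong, Park & Chang (2009).
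- *The limit d alone* leads to clustering with equal cluster sizes, known in statistics as fixed-size blocking (Karmakar, 2022). The closest result is the 5-approximation for the radius by Ding et al. (2017). For unit weights it gives OPT lots with distance limit 10d. For fixed λ, running it on the list of all feasible lots gives 5d.

The method of Ding et al. uses nearly all orders in each connected region. This is impossible under the limit k, since a region with many tiny orders may admit few lots. We know of no earlier algorithm that attains OPT with a constant multiple of d and a constant number of extra nodes.

Our proof borrows several known ideas. Moving fractional centers along a tree comes from capacitated k-center algorithms (Khuller & Sussmann, 2000; An, Bhaskara & Svensson, 2013). The use of a vertex solution follows Lenstra, Shmoys & Tardos (1990), and sorting fractional items by size follows Shmoys & Tardos (1993). Lemma 5 generalizes the alias method of Walker (1977). The key additional step is Lemma 4, which removes tiny shares of many nodes while preserving every quantity exactly.

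Section 2 defines the problem and its linear relaxation. Section 3 proves the main theorem, and Section 4 treats the distance limit alone. Section 5 gives the hardness results, and Section 6 concludes.

## 2. Problem Definition

We use the following notation.

- V : the nodes of positive weight, with n = |V|.
- dist : the distance in the given graph. Nodes of weight zero matter only through dist. Any other metric would do as well.
- w(v) : the quantity on order at v, an integer written in binary. For a set S, w(S) is the total weight of S.
- λ : the lot size, also written in binary.
- (D,K)-lot : a nonnegative integer vector on V with sum λ, whose support has at most K nodes and diameter at most D.
- grouping : a collection of lots that together use at most w(v) orders at each node v.
- OPT : the maximum size of a grouping of (d,k)-lots.

A lot is *homogeneous* if its support is a single node, and *heterogeneous* otherwise. The first lemma is a standard uncrossing argument, in the spirit of Lemma 1 of Hwang (2003).

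**Lemma 1**
If w(v) ≥ λn, then some optimal grouping contains a homogeneous lot at v.

**Proof.**
Take an optimal grouping, and join each lot to the nodes in its support. If this bipartite graph has a cycle, alternately raise and lower the quantities on the cycle until one becomes zero. Lot sizes and node totals are unchanged, and supports only shrink. We may thus assume that the graph is a forest.

If there are h heterogeneous lots, then 2h ≤ h+n−1. So they use at most λ(n−1) orders of v, and at least λ orders of v lie outside them. By optimality, there is a homogeneous lot at v. ∎

We set such lots aside, recording only their number. From now on w(v) < λn, so every grouping has fewer than n² lots.

For c ∈ V, let N(c) be the set of nodes of V within distance d of c. Call c a *center* if at most k nodes of N(c) suffice to reach total weight λ. We use the following linear program, in which c ranges over the centers and x_{vc} is defined for v ∈ N(c).

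Maximize $\sum_c y_c$

subject to

$$\sum_v x_{vc}=\lambda y_c,\qquad \sum_v \frac{x_{vc}}{w(v)}\le k\,y_c \qquad\text{for each center } c,$$

$$0\le x_{vc}\le w(v)\,y_c \qquad\text{for each center } c \text{ and } v\in N(c),$$

$$\sum_c x_{vc}\le w(v)\qquad\text{for each } v\in V.$$

This is a relaxation. Indeed, assign each (d,k)-lot to a node c of its support, which is necessarily a center. Let y_c count the lots assigned to c, and let x_{vc} be their total use of v.

Call two centers c and c′ *adjacent* if N(c) ∩ N(c′) ≠ ∅. Different components of this adjacency graph use disjoint sets of nodes. Hence the program separates by components, and

$$\mathrm{OPT}\le\sum_{\text{components}}\lfloor Y\rfloor, \tag{1}$$

where Y denotes the optimal value of a component.

## 3. Optimal Grouping under Both Limits

**Theorem 2**
For arbitrary dist, w, λ, d and k, the following groupings can be found in polynomial time.

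(a) For any integer t ≥ 3, a grouping of at least OPT lots, each a ((54t−24)d, k+2)-lot. At most a fraction 3/t of these lots use k+2 nodes. In particular, t = 3 gives at least OPT many (138d, k+2)-lots.

(b) A grouping of at least OPT many (48d, k+4)-lots.

By (1), it suffices to make ⌊Y⌋ lots in each component. We first divide the fractional solution into clusters, each worth an integer number of lots. We then reduce the number of nodes that each cluster uses. Finally, we cut each cluster into lots.

Put D₁ = 16d, and D_t = (18t−8)d for t ≥ 2.

**Lemma 3**
Fix a component with optimal value Y and an integer t ≥ 1. In polynomial time we can find positive integers m₁, …, m_p with sum ⌊Y⌋, and numbers z_{vi} ≥ 0, such that

$$\sum_v z_{vi}=\lambda m_i,\qquad \sum_v\frac{z_{vi}}{w(v)}\le k\,m_i,\qquad \sum_i z_{vi}\le w(v). \tag{2}$$

The support of each *cluster* i, namely {v : z_{vi} > 0}, has diameter at most D_t. Moreover, either p = 1 or every m_i is at least t.

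**Proof.**
Take an optimal solution (x,y), and call y_c the *mass* of c. Call a node s *saturated* if Σ_c x_{sc} = w(s), and put C(s) = {c : s ∈ N(c)}. If s is saturated, the constraints x_{sc} ≤ w(s)y_c show that C(s) has mass at least 1.

Every set N(c) contains a saturated node. Otherwise we could add a small multiple of a lot on at most k nodes of N(c), and the objective would increase.

*A tree of hubs.* We choose some saturated nodes as *hubs*, beginning with an arbitrary one as the root. A hub s *covers* the centers that lie in C(s) or are adjacent to a center in C(s).

While some center is uncovered, choose an uncovered center c adjacent to a covered center. Let s be a hub covering the latter. Make a saturated node s′ ∈ N(c) a new hub, with parent s.

Each center in C(s′) is equal or adjacent to c. Since c was uncovered, C(s′) is disjoint from the sets C(·) of the earlier hubs. Adjacent centers are within 2d, so

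dist(s,s′) ≤ d + 2d + 2d + d = 6d.

Give each hub s the mass of C(s). Give the mass of every other center to some hub that covers it. We say that mass taken from c *lies within* r of s if every node of N(c) does. The mass of C(s) lies within 2d of s, and the other mass given to s lies within 4d.

*Forming clusters.* Process the hubs from the leaves upward. Let Y_s ≥ 1 be the mass given to s plus the mass received from its children.

- If Y_s < t, pass all of it upward.
- If Y_s ≥ t, form a cluster of mass ⌊Y_s⌋, and pass the remainder upward. Take the remainder from C(s).

We claim that whenever s passes mass μ > 0, this mass lies within (6⌈μ⌉−4)d of s. In the second case this is clear. In the first case μ = Y_s, and there are three kinds of mass to check.

- The mass of C(s) lies within 2d.
- If s was given any other mass, then μ > 1, and 4d is within the claimed bound.
- If a child passed μ′ > 0, then ⌈μ⌉ ≥ ⌈μ′⌉+1, which pays for the additional 6d.

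This proves the claim. Every passed mass is less than t. Hence a cluster formed at s lies within (6t+2)d of s, and its diameter is at most (12t+4)d ≤ D_t.

It remains to treat the mass passed by the root. Discard its fractional part. Something remains only if the root formed no cluster, which requires t ≥ 2. The remaining mass lies within (6t−4)d of the root. If no cluster has been formed at all, make this mass the only cluster.

Otherwise, add it to the cluster of a hub s* of least depth among those that formed one. Each hub above s* sent at least one unit of its own mass to the root, so s* has depth at most t−1. The added mass therefore lies within (12t−10)d of s*. The enlarged cluster has diameter at most (18t−8)d.

Finally, let α_{ci} be the mass of c placed in cluster i. Put

$$m_i=\sum_c\alpha_{ci},\qquad z_{vi}=\sum_{c:\,y_c>0}\alpha_{ci}\,\frac{x_{vc}}{y_c}.$$

The conditions (2) follow from the constraints of the program. Only one fractional part was discarded, so Σ m_i = ⌊Y⌋. ∎

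The middle condition of (2) does not bound the number of nodes in a cluster. A cluster may hold tiny shares of very many nodes, while other clusters need the rest of each. The next lemma resolves this conflict.

**Lemma 4**
Consider nodes with weights w₁ ≥ w₂ ≥ … ≥ w_r > 0, and numbers θ₁, …, θ_r ∈ (0,1]. At each node j there are finitely many *requests*, whose total quantity is at most (1−θ_j)w_j. Then, without exceeding any weight, we can simultaneously supply

- the quantity Σ θ_j w_j from at most ⌈Σ θ_j⌉ of the nodes, and
- each request from at most two of the nodes.

**Proof.**
Let Θ_j = θ₁+…+θ_j and γ_j = ⌈Θ_j⌉−Θ_j, with Θ₀ = γ₀ = 0. Call j *taken* if ⌈Θ_j⌉ > ⌈Θ_{j−1}⌉, and *skipped* otherwise. Exactly ⌈Θ_r⌉ nodes are taken. We have

- γ_{j−1} = γ_j − (1−θ_j) if j is taken, and
- γ_{j−1} = γ_j + θ_j if j is skipped.

Define β_r = 0 and, going backward,

$$\beta_{j-1}=\begin{cases}\max\{0,\ \beta_j-(1-\theta_j)w_j\}&\text{if } j \text{ is taken},\\ \beta_j+\theta_jw_j&\text{if } j \text{ is skipped}.\end{cases}$$

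In either case, β_j ≤ γ_j w_j implies β_{j−1} ≤ γ_{j−1}w_j. The weights are non-increasing, so backward induction gives β_{j−1} ≤ γ_{j−1}w_j for every j. In particular,

β₀ = 0 and β_{j−1} ≤ w_j for every j.

Put a_j = θ_j w_j + β_j − β_{j−1}. Then a_j = 0 at skipped nodes, and θ_j w_j ≤ a_j ≤ w_j at taken nodes. Also Σ a_j = Σ θ_j w_j. We supply the first quantity by taking a_j from each node j.

Now serve the requests in the order j = 1, …, r, keeping a backlog of unserved parts. We show that the backlog after node j is at most β_j.

- At a taken node, use the remaining w_j − a_j for the requests of that node only. The backlog grows by at most a_j − θ_j w_j = β_j − β_{j−1}.
- At a skipped node, first serve the whole backlog. This is possible because β_{j−1} ≤ w_j. Use the rest for the requests of that node. The new backlog is at most β_{j−1} − θ_j w_j = β_j.

Since β_r = 0, every request is met. Each request uses only its own node and the next skipped node. ∎

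**Lemma 5**
Let k ≥ 1, m ≥ 1 and 0 ≤ e ≤ m be integers. Suppose that exactly λm orders lie on at most km+1+e nodes. Then they can be divided into m lots of size λ, each using at most k+2 nodes, such that at most e lots use k+2 nodes.

**Proof.**
We use induction on m, the case m = 1 being clear. Let m ≥ 2. Add empty nodes until there are exactly q = km+1+e, and sort the nodes by increasing quantity.

Put κ = k+1 if e < m and the k+1 largest quantities sum to at least λ. Otherwise put κ = k+2. If e = 0, then q ≤ (k+1)m, and averaging shows that κ = k+1. We need two facts.

- *The κ largest quantities sum to at least λ.* For κ = k+1 this holds by definition. For κ = k+2 it follows from q ≤ (k+2)m.
- *The κ−1 smallest quantities sum to at most λ.* For κ = k+1 this follows from q ≥ km. For κ = k+2 and e = m it follows from q ≥ (k+1)m. In the remaining case, even the k+1 largest sum to less than λ.

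Take the first window of κ consecutive nodes whose sum is at least λ. Its first κ−1 nodes sum to at most λ, either by the second fact or because they belong to the preceding window. Make a lot by emptying these κ−1 nodes and completing it from the last node of the window.

Delete the emptied nodes. The hypothesis now holds with (m−1, e) if κ = k+1, and with (m−1, e−1) if κ = k+2. ∎

**Proof of Theorem 2**
Apply Lemma 3 to a component, using the given t for (a) and t = 1 for (b). We first find node sets S₁, …, S_p with the following properties.

1. Each S_i has diameter at most 3D_t.
2. Each S_i has at most km_i+4 nodes, and at most km₁ nodes if p = 1.
3. Every cluster i can be supplied with the quantity λm_i from S_i, simultaneously and within the weights.

If p = 1, let S₁ consist of the km₁ heaviest nodes of the support, or of the whole support if it is smaller. The fractions z_{v1}/w(v) are at most 1 and sum to at most km₁. Hence w(S₁) ≥ λm₁, as required.

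Suppose that p ≥ 2. Keep the zero variables at zero, and replace z by a vertex of the polytope defined by (2). The columns of the positive variables are then linearly independent. The system (2) has one row for each node and two rows for each cluster.

Choose a nonsingular square submatrix that contains all these columns. A nonzero term of its determinant matches each positive variable to a different row in which it occurs. Such a matching can be computed in polynomial time.

Call z_{vi} *primary* if it is matched to the row of v, and *secondary* if it is matched to a row of cluster i. Each node has at most one primary variable, and each cluster has at most two secondary variables.

Let L_i be the set of nodes at which cluster i has a primary variable. The sets L_i are disjoint. Apply Lemma 4 to each L_i, with θ_v = z_{vi}/w(v). The requests are the secondary variables at the nodes of L_i. A secondary variable at a node outside all the sets L_i is supplied by that node, as before.

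Let S_i be the set of nodes that now supply cluster i. Property 3 holds by construction. The primary quantity of cluster i uses at most ⌈Σ_{v∈L_i} θ_v⌉ ≤ km_i nodes. Each of its two secondary quantities uses at most two nodes. This proves property 2.

Moreover, S_i lies in the support of cluster i together with the supports of at most two other clusters. Each of these two supports meets that of cluster i. This proves property 1.

Property 3 describes a feasible transportation problem with integer data. A maximum flow computation therefore supplies every cluster with exactly λm_i whole orders from S_i. It remains to cut these orders into lots.

For (a), apply Lemma 5 with e = 0 if p = 1. If p ≥ 2, then m_i ≥ t ≥ 3, and we apply it with e = 3. Every lot uses at most k+2 nodes. At most 3 ≤ 3m_i/t lots of a cluster use that many. The diameter is at most 3D_t = (54t−24)d.

For (b), note that km_i+4 ≤ (k+2)m_i+2. Apply Lemma 5 with k+2 in place of k and with e = 1. Every lot uses at most k+4 nodes, and the diameter is at most 3D₁ = 48d.

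In both cases the component yields ⌊Y⌋ lots, and (1) completes the proof. ∎

Taking t = ⌈3/ε⌉ and discarding the lots with k+2 nodes gives the following.

**Corollary 6**
For 0 < ε < 1, a grouping of at least (1−ε)OPT lots, each a ((162/ε+30)d, k+1)-lot, can be found in polynomial time.

## 4. Grouping under the Distance Limit Alone

In this section k = ∞, as in the original problem. Much smaller distance limits then suffice.

**Theorem 7**
Suppose that the number of nodes in a lot is unrestricted, and let λ be arbitrary.

(a) In polynomial time we can find a grouping of at least OPT lots, each lying within distance 3d of a single node. These lots satisfy the distance limit 6d.

(b) For each fixed ε > 0, in polynomial time we can find a grouping of at least (1−ε)OPT lots, each lying within distance 2d of a single node. These lots satisfy the distance limit 4d.

Both parts rest on one decomposition.

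**Lemma 8**
In polynomial time we can construct a rooted forest of at most n *cells*. Each cell a has a node u_a, a *core* Q_a and a *pool* W_a, with Q_a ⊆ W_a ⊆ V. The following hold.

(i) The cores are disjoint, and each has weight at least λ. The core Q_a lies within d of u_a, and the pool W_a lies within 2d of u_a.

(ii) If two pools intersect, then one cell is an ancestor of the other. The core of a cell meets no pool of a proper descendant.

(iii) The support of every (d,∞)-lot is contained in some pool.

(iv) If c has parent b, then u_c ∈ W_b. There is also a set F_c ⊆ Q_b of weight at least λ that lies within 2d of u_c.

**Proof.**
Let H be the graph on V that joins two nodes when their distance is at most d. For a subgraph J, write J[u] for the closed neighborhood of u in J.

To *prune* J, repeatedly delete any edge uv with w(J[u] ∩ J[v]) < λ and any node u with w(J[u]) < λ. This is a weighted form of the truss of Cohen (2008). A clique of weight at least λ always survives pruning.

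Prune H, and process each component J recursively as follows. Create a cell a with J_a = J, and choose u_a ∈ J by the rule given below. Put Q_a = J[u_a], and let W_a consist of the nodes within two edges of u_a in J. Then prune J − Q_a and process its components.

Say that b *precedes* a if a is created within the recursive calls made by b. If the pool of some predecessor of a meets J_a, let the latest such predecessor b be the parent of a, and choose u_a in W_b ∩ J_a. Otherwise a is a root, and u_a is arbitrary.

Property (i) is immediate.

For (ii), we claim that if b precedes a and W_b meets J_a, then b is an ancestor of a. Let b′ be the parent of a. Either b = b′, or b precedes b′ and W_b meets J_{b′}, which contains J_a. The claim follows by induction. Two cells of which neither precedes the other have disjoint graphs, so the first part of (ii) follows. The second part holds because Q_a is deleted before any descendant of a is created.

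For (iii), the support of a lot is a clique of H of weight at least λ. It survives the recursion until it first meets a core Q_a. It then lies in W_a.

For (iv), the node u_c lies in W_b but not in Q_b. So u_c and u_b have a common neighbor q in J_b. Put F_c = J_b[q] ∩ J_b[u_b]. This set has weight at least λ because J_b is pruned. Each of its nodes is within two edges of u_c. ∎

**Proof of Theorem 7**
(a) By (ii), different trees have disjoint pools. Let U be the union of the pools of one tree. By (iii), it suffices to make ⌊w(U)/λ⌋ lots from U.

Give each order in U to the lowest cell whose pool contains it. By (ii), each cell receives its whole core. Process the cells from the leaves upward. Each cell makes as many lots as possible from its own orders and those passed up by its children. It chooses the remainder, which is less than λ, from its core, and passes it upward.

Only the remainder at the root is wasted. If c is a child of a, then Q_c lies within 3d of u_a by (i) and (iv). So every lot made at a lies within 3d of u_a.

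(b) Let M be the number of cells, and put s = ⌈1/ε⌉. Call a cell *large* if its subtree has more than s cells, and *small* otherwise. The ancestors of a large cell are large. Let Φ be the union of the pools of the large cells.

*Small cells.* Consider a maximal subtree T of small cells. Among the groupings in which every lot lies in a pool of T, find one that uses the greatest number of orders outside Φ. Call this number g_T.

To find it, enumerate the number of lots at each of the at most s cells of T. There are n^{O(s)} choices, and each is a minimum cost flow problem. By (ii), different subtrees T use disjoint nodes. By (iii),

$$\lambda\cdot\mathrm{OPT}\le w(\Phi)+\sum_T g_T. \tag{3}$$

*Large cells.* Give each unused order in Φ to the lowest large cell whose pool contains it. By (ii), each large cell receives its whole core.

The leaves of the forest of large cells have disjoint subtrees, each with more than s cells. So there are at most M/s such leaves. Partition the large cells into downward paths, one ending at each leaf.

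Process each path from the bottom. A cell c other than the top takes fewer than λ orders from F_c, so that its total becomes a multiple of λ. It then puts all its orders into lots. The orders in F_c are available, because the parent of c still holds its whole core and no other child draws on it. The top cell makes as many lots as it can, wasting fewer than λ orders.

By (i) and (iv), every lot made at a cell a lies within 2d of u_a. We have used Σ g_T orders outside Φ, and all but at most λM/s orders in Φ. By (3), we have made at least OPT − M/s lots.

Alternatively, we can make M lots by taking one from each core. We return the larger of the two groupings. If M ≥ OPT, the second has at least OPT lots. Otherwise the first has at least (1−ε)OPT lots. ∎

**Corollary 9**
Consider choosing m disjoint groups of exactly λ points in a finite metric space, so as to minimize the largest group diameter. This problem has a polynomial 6-approximation, with m and λ part of the input.

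**Proof.**
Give every point weight 1. Run Theorem 7(a) with each pairwise distance as d, in increasing order, until at least m lots are made. This happens no later than at the optimal diameter. ∎

## 5. The Necessity of Widening Both Limits

The following theorem is a direct consequence of known hardness results. We include it to show that neither relaxation in Theorem 2 can be dropped.

**Theorem 10**
Assume that P ≠ NP.

(a) For each fixed k ≥ 2, no polynomial algorithm always makes OPT lots that use at most k nodes each, even if it may ignore distances.

(b) No polynomial algorithm always makes OPT lots of diameter less than 2d, even if it may use any number of nodes per lot. This holds already for d = 1, k = λ = 3 and unit weights.

**Proof.**
(a) Let the graph be complete and d = 1.

For fixed k ≥ 3, Epstein & van Stee (2006, Theorem 1 and its proof) show that the following is strongly NP-hard. Given splittable items of total size exactly m, decide whether they fit into m unit bins with at most k parts in each. After scaling the sizes to integers, this asks whether OPT = m.

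For k = 2, take an instance of 3-Partition. It has numbers s₁, …, s_{3m} strictly between B/4 and B/2, with sum mB. Put λ = B, and give node j weight B − s_j. The total weight is 2mB.

A triple with sum B yields two lots: take two of its nodes whole, and split the third between them. Conversely, suppose that there are 2m lots. They use every order, and they form 2m edges on 3m nodes. This graph has at least m components. In each component the total weight is a multiple of B, and hence so is the sum of the s_j. These sums are positive and total mB, so each equals B. The components therefore form a 3-partition.

(b) With d = 1 and unit weights, a lot of size 3 and diameter less than 2 is a triangle. The algorithm would therefore solve Partition into Triangles, which is NP-complete (Garey & Johnson, 1979). ∎

## 6. Conclusion

The optimal number of lots can be reached in polynomial time by allowing two more specifications in a lot and a constant multiple of the distance limit. Neither allowance depends on the lot size, the original specification limit or the graph. Both allowances are needed in some amount, unless P=NP.

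We have not determined the least amounts. It remains open whether k+1 nodes suffice for the exact optimum with a constant multiple of d. Corollary 6 gives only an approximation in that case. The constant 138 is large, and we have not tried to optimize it. Without the limit k, the least factor that permits the exact optimum lies between 2 and 6. Whether the factor 2 suffices is a natural next question.
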